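\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Px}{\mathbb{P}^{\mathbf{x}}}
\newcommand{\Ex}{\mathbb{E}^{\mathbf{x}}}
\newcommand{\gc}{g_{\mathrm{cd}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Convergence of Contrastive Divergence in Exponential Family}\\
{\large\bf with Unbounded Parameter Space and Growing Dimension}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
Jiang, Wu and Wong proved that contrastive divergence (CD) with annealed learning rate is consistent at a rate close to $n^{-1/3}$. Their theorem concerns a fixed exponential family with bounded statistic and compact parameter space, and it needs long MCMC runs. We prove two finite-sample theorems that hold for any number $m$ of transitions and are explicit in the dimension $d$. For Metropolis--Hastings and finite-alphabet Gibbs samplers they need neither boundedness nor compactness, so they cover the unmodified algorithm on $\R^d$ from every starting point. The first bounds the long-run average of a Hellinger-type loss, with a constant that is the same for all exponential families. The second shows that every limit point of the iterates equals $\theta^*$ plus an explicit sample mean, up to a remainder of order $(d/n)\log^2(n/d)$, when two regularity constants and the size of the sampler are bounded. CD then has error $O_P(\sqrt{d/n})$ whenever $d=o(n)$, and is asymptotically normal whenever $d^2\log^4n=o(n)$. Up to logarithms, these are the ranges known for maximum likelihood. Large fully-visible Boltzmann Machines serve as examples.

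\section{Introduction}
Let $X_1,\dots,X_n$ be an i.i.d.\ sample from a member $p_{\theta^*}$ of the exponential family
\[
p_\theta(x)=c(x)e^{\theta\cdot\phi(x)-\Lambda(\theta)},\qquad\theta\in\Theta\subseteq\R^d .
\]
The likelihood gradient involves $\nabla\Lambda(\theta)$, which is often intractable. Hinton \cite{hinton} proposed to start a Markov chain with $p_\theta$-invariant kernel $k_\theta$ at each $X_i$, and to use its state $X_i^{(m)}$ after $m$ transitions in place of a draw from $p_\theta$. The resulting CD-$m$ algorithm is
\begin{equation}\label{cd}
\gc(\theta)=\frac1n\sum_{i=1}^n\big[\phi(X_i)-\phi(X_i^{(m)})\big],\qquad
\theta_{t+1}=\Pi_\Theta\big(\theta_t+\eta_t\gc(\theta_t)\big).
\end{equation}
Each iteration uses the same data and fresh chains. The Euclidean projection $\Pi_\Theta$ is absent when $\Theta=\R^d$.

The mean CD update is a pseudo-likelihood gradient in one special case \cite{hyv}, but in general it need not be a gradient \cite{st}. Yuille \cite{yuille} studied it by stochastic approximation. Jiang, Wu and Wong \cite{jww} proved that the limit points of
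\[
\bar\theta_t=\sum_{s=0}^t\eta_s\theta_s\Big/\sum_{s=0}^t\eta_s
\]
are within $O_P(n^{-(1-2\gamma)/3})$ of $\theta^*$ for each $\gamma\in(0,1/2)$. They assume that $\phi$ is bounded, that $\Theta$ is compact, and that the kernels are Lipschitz in $\theta$ with a uniform spectral gap $1-\alpha$. They skip updates near $\partial\Theta$ and condition on finitely many skips. They also require
\begin{equation}\label{long}
\sqrt d\,\|\phi\|_\infty L_\chi\,\alpha^m<\lambda ,
\end{equation}
where $\lambda$ bounds $\nabla^2\Lambda$ from below and $L_\chi$ is a Lipschitz constant of $\theta\mapsto\chi^2(p_{\theta^*},p_\theta)^{1/2}$. Fixed learning rates are treated in \cite{jwjw}.

The strongest later results we know are those of Glaser, Huang and Gretton \cite{ghg}. They obtain the rate $\sqrt{\log n/n}$ for CD with data reuse under essentially the conditions of \cite{jwjw}, and the rate $n^{-1/2}$ for online CD. With $m$ of order $\log n$, their averaged online estimate is within a factor $4$ of the Cram\'er--Rao bound. They keep a compact $\Theta$ and a condition like (\ref{long}).

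These analyses treat CD as a perturbation of likelihood ascent. They pay for this through $\lambda$ and $L_\chi$, which can degenerate exponentially as $\Theta$ or the model grows. For the maximum likelihood estimate (MLE), in contrast, Portnoy \cite{portnoy} gave moment conditions under which the error is $O_P(\sqrt{d/n})$ and is linear in the data up to $O_P(d/n)$. This gives normality when $d^2=o(n)$, a condition he showed may be needed. Two questions remain for CD.
\begin{itemize}
\item If the unmodified algorithm runs forever on one data set, can anything be guaranteed without bounds on $\phi$, $\theta^*$ or the iterates?
\item How fast may $d$ grow with $n$, and does CD with short chains tolerate the same growth as the MLE?
\end{itemize}

We answer both. As a special case, the assumptions of \cite{jww} give the rate $n^{-1/2}$ for the iterates themselves, without (\ref{long}).

The starting point is the identity $\E e^{-W}=1$, where $W$ is the change of $(\theta-\theta^*)\cdot\phi$ along one chain. This is a form of Jarzynski's equality \cite{jar}. It is related to Hinton's observation that transitions decrease the divergence to $p_\theta$, and to the time-reversal view of CD in \cite{ym}. Our main task is to turn it into a statement about one sample and all $\theta\in\R^d$ at once. We reverse the chains, which reduces the supremum over $\theta$ to a sum of maximized transition probabilities. We bound that sum by the hyperplane-counting argument that appears for logistic regression in \cite{cpz}. The use of Hellinger affinities and of averaged likelihood ratios is borrowed from likelihood theory \cite{bm,ws}.

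Section 2 states the results. Section 3 imposes constraints on the data sample. Sections 4 and 5 study the CD gradient and the iterates under $\Px$, the conditional law given the sample $\mathbf{x}$. Section 6 completes the proofs, and Section 7 gives examples.

\section{Main Result}
The densities are taken with respect to a $\sigma$-finite measure on a Borel set $\mathcal X\subseteq\R^p$, and $c>0$. The set $\Theta\ni\theta^*$ is closed and convex, and $\Lambda$ is finite on it. All functions and kernels are jointly Borel, so the suprema below are universally measurable. The letter $C$ denotes universal constants that may change between lines, and $c_0>0$ is a small universal constant. Total variation is normalized so that $\TV\le1$.

Write $Pf=\int fp_{\theta^*}$, $P_nf=n^{-1}\sum_if(X_i)$, $K_\theta=k_\theta^m$ and $K_*=K_{\theta^*}$. For a function $G(x,y)$, put $K_\theta G(x)=\int G(x,y)K_\theta(x,dy)$. Throughout,
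\[
v=\theta-\theta^*,\qquad r_\theta=p_{\theta^*}/p_\theta,\qquad W_\theta(x,y)=v\cdot(\phi(y)-\phi(x)).
\]

A \emph{finite-choice update} from $x$ has two stages. First it draws a \emph{menu} $S$, whose law given $x$ does not depend on $\theta$. The menu specifies at most $q$ states including $x$, positive weights $c_S$ on them, and a rule. We require that, when $x\sim p_\theta$, the law of $x$ given $S$ is $\pi_\theta(\cdot|S)\propto c_Se^{\theta\cdot\phi}$. Then the update applies the rule, which is one of two.
\begin{itemize}
\item The Gibbs rule draws the next state from $\pi_\theta(\cdot|S)$.
\item The Metropolis rule, for $S=\{x,y\}$, moves to $y$ with probability $\min\{1,\pi_\theta(y|S)/\pi_\theta(x|S)\}$.
\end{itemize}
Metropolis--Hastings with any $\theta$-free proposal density $Q$ is of this form, on discrete or continuous $\mathcal X$, with $q=2$ and $c_S(x)=c(x)Q(x,y)$. So is a Gibbs update of a fixed or random block with at most $q$ configurations.

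\begin{enumerate}[label=(A\arabic*)]
\item The sampler is of one of two types.
\begin{enumerate}[label=(\alph*)]
\item $K_\theta=k^{[1]}_\theta\cdots k^{[M]}_\theta$ is a composition of finite-choice updates. The differences $\phi(y)-\phi(x)$ within menus of update $j$ lie in a subspace of dimension at most $d_j$, where $d_j\ge1$ and $\sum_jd_j\ge d$. Put $V=\sum_jd_j$ and $A=30q^2M$.
\item $\Theta$ has diameter $R<\infty$, $\|\phi(x)-\phi(y)\|\le D$, and $\sup_x\TV(k_\theta(x,\cdot),k_{\theta'}(x,\cdot))\le\zeta\|\theta-\theta'\|$. Put $V=d$ and $A=30(1+R)^2(1+D)(1+m\zeta)$.
\end{enumerate}
\item $\sup_{\theta\in\Theta}\int\|\phi(y)\|^2K_\theta(x,dy)<\infty$ for each $x$.
\item $\eta_t>0$, $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.
\end{enumerate}
Type (a) restricts neither $\phi$ nor $\Theta$, and one may always take $V=Md$. Type (b) is the setting of \cite{jww}. The supremum in (A2) enters none of our bounds. For $n\ge V$ and $\delta\in(0,1)$ let
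\[
\eps=\frac{V\log(An/V)+\log(1/\delta)}{n},\qquad L=\log(e+1/\eps).
\]

We measure the error of $\theta$ by the Dirichlet form
\[
\cE(\theta)=\langle\sqrt{r_\theta},(I-K_\theta)\sqrt{r_\theta}\rangle_{L^2(p_\theta)} .
\]
Let $\alpha(\theta)\le1$ be the norm of $k_\theta$ on mean-zero functions in $L^2(p_\theta)$. In that space $\sqrt{r_\theta}$ has norm $1$ and mean $a_\theta=\int\sqrt{p_\theta p_{\theta^*}}$. Splitting off the mean and using Le Cam's inequality gives
\begin{equation}\label{gap}
\cE(\theta)\ge(1-\alpha(\theta)^m)(1-a_\theta^2)\ge(1-\alpha(\theta)^m)\,\TV^2(p_\theta,p_{\theta^*}).
\end{equation}

\begin{theorem}\label{thm1}
Assume (A1)--(A3). With probability at least $1-\delta$, the sample $\mathbf x$ is such that, for every $\theta_0\in\Theta$,
\[
\limsup_{t\to\infty}\frac{\sum_{s=0}^t\eta_s\,\cE(\theta_s)}{\sum_{s=0}^t\eta_s}\le C\eps\qquad\Px\text{-almost surely}.
\]
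\end{theorem}
For $m$ Metropolis--Hastings steps the bound is $C[md\log(120n/d)+\log(1/\delta)]/n$. It does not depend on $\phi$, $c$, $\Theta$, $\theta^*$ or the proposal, and the family need not be identifiable.

To estimate the parameter itself we need two more constants.
\begin{enumerate}[label=(A\arabic*)]
\setcounter{enumi}{3}
\item For some $\kappa\in(0,1]$, $\cE(\theta)\ge\kappa\min\{1,\|v\|^2\}$ on $\Theta$.
\item For some $\sigma\ge1$, the ball of radius $1/\sigma$ about $\theta^*$ lies in $\Theta$, and
\[
Pe^{|u\cdot(\phi-P\phi)|/\sigma}\le2\quad(\|u\|=1),\qquad P\tau_\theta^2\le\sigma^2\|v\|^2\quad(\theta\in\Theta),
\]
where $\tau_\theta(x)=\TV(K_\theta(x,\cdot),K_*(x,\cdot))$.
\end{enumerate}
Put $f_\theta=\phi-K_\theta\phi$ and $f_*=f_{\theta^*}$. Let $\cI=\nabla^2\Lambda(\theta^*)$ be the Fisher information, and define
\[
\xi_n=P_nf_*,\qquad H=P[f_*(\phi-P\phi)^T],\qquad\Sigma=H^{-1}P[f_*f_*^T]H^{-T}.
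\]

\begin{theorem}\label{thm2}
Assume (A1)--(A5) and $\eps L^2\le c_0\kappa^3\sigma^{-6}$. Then $H$ is invertible. With probability at least $1-\delta$, the sample $\mathbf x$ is such that, for every $\theta_0\in\Theta$,
\begin{equation}\label{main}
\limsup_{t\to\infty}\big\|\theta_t-\theta^*-H^{-1}\xi_n\big\|\le\frac{C\sigma^3}{\kappa^2}\,\eps L\qquad\Px\text{-almost surely}.
\end{equation}
The same holds for $\bar\theta_t$. The term $H^{-1}\xi_n$ has mean zero and covariance $\Sigma/n$, and
\begin{equation}\label{cov}
(2\sigma^2)^{-1}I\preceq\cI^{-1}\preceq\Sigma\preceq\kappa^{-1}I,\qquad(1-\alpha(\theta^*)^{2m})\,\Sigma\preceq\cI^{-1}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Let the family, the sampler and $\theta^*$ vary with $n$, and let (A1)--(A5) hold with $\sigma$ and $1/\kappa$ bounded. Put $e_n=(V/n)\log(An/V)$ and $b_n=e_n\log(e+1/e_n)$.
\begin{enumerate}[label=(\roman*)]
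\item If $b_n=o(\sqrt{d/n})$, then $\limsup_t\|\theta_t-\theta^*\|=O_P(\sqrt{d/n})$.
\item If $b_n=o(n^{-1/2})$, then for unit vectors $u_n$ and any measurably chosen limit point $\theta_\infty$ of $\{\theta_t\}$,
\[
\sqrt n\,u_n\cdot(\theta_\infty-\theta^*)\big/\sqrt{u_n^T\Sigma u_n}\ \Rightarrow\ N(0,1).
\]
\end{enumerate}
When $V=O(d)$ and $A=O(1)$, part (i) applies if $d=o(n)$, and part (ii) applies if $d^2\log^4n=o(n)$.
\end{corollary}

By (\ref{cov}), the leading term has mean square of exact order $d/n$. The next lemma, proved in the Appendix, shows how to check (A4) and (A5).

\begin{lemma}\label{check}
\begin{enumerate}[label=(\roman*)]
\item If $\alpha(\theta)\le\alpha<1$ and $\nabla^2\Lambda\succeq\lambda I\succ0$ on $\Theta$, then (A4) holds with $\kappa=(1-\alpha^m)(1-e^{-\lambda/4})$.
\item For type (a), suppose that each update either always uses the Gibbs rule or has menu $\{x\}$ with probability at least $1/2$. Let
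\[
\nu=\min_{\|u\|=1}\max_j\,Pk^{[j]}_{\theta^*}\min\{1,(u\cdot(\phi(y)-\phi(x)))^2\}.
\]
If $\nu>0$, then (A4) holds with $\kappa=\nu/(56M)$.
\item For type (a), if the ball and moment conditions in (A5) hold with $\sigma_0\ge1$, then (A5) holds with $\sigma=CM\sigma_0$.
\end{enumerate}
\end{lemma}

Part (ii) asks for no mixing, nor even irreducibility. We have $\nu=0$ exactly when some $u\cdot\phi$ with $u\ne0$ is constant on almost every menu. In that case $u\cdot\gc=0$, and unprojected CD never moves in direction $u$. For a fixed family with $\Theta=\R^d$, the constant $\sigma_0$ in (iii) always exists. So, under (A2) and (A3), the samplers in (ii) give $\sqrt n$-consistency from every starting point unless this obstruction occurs.

The assumptions of \cite{jww} imply (A1)--(A3) and (A5) directly. They imply (A4) for every $m\ge1$ by part (i). Theorem \ref{thm2} therefore covers that setting, and Section 5 explains why it also covers the skipping rule used there.

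Three limits should be noted. As in \cite{jww}, we let $t\to\infty$ and do not count iterations. We confine all limit points to a small ball but do not prove that they coincide. Gibbs updates of continuous coordinates are covered only through type (b).

\section{Conditioning on Data Sample}
Since $e^{-W_\theta(x,y)}=r_\theta(y)/r_\theta(x)$, invariance of $p_\theta$ gives, for every $h\ge0$,
\begin{equation}\label{jar}
PK_\theta[h(y)e^{-W_\theta}]=Ph .
\end{equation}
Also $PK_\theta e^{-W_\theta/2}=1-\cE(\theta)$. Together with (\ref{jar}) for $h=1$, this gives
\begin{equation}\label{hell}
PK_\theta(1-e^{-W_\theta/2})=\cE(\theta),\qquad PK_\theta(1-e^{-W_\theta/2})^2=2\cE(\theta).
\end{equation}

We use the following standard facts. For any maps $a(z)\in\R^k$ and $b(z)\in\R$, the sets $\{z:\theta\cdot a(z)+b(z)\ge0\}$, $\theta\in\R^k$, have VC dimension at most $k$. By Sauer's lemma they pick out at most $(eN/k)^k$ subsets of $N\ge k$ points. By \cite{haussler}, under any probability measure they have an $s$-net for symmetric difference of size at most $e(k+1)(2e/s)^k\le(30/s)^k$, for $s\le1$.

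Part (ii) of the next lemma is the key step. It is a version of (\ref{jar}) with the supremum over $\theta$ inside the expectation.

\begin{lemma}\label{complex}
Assume (A1).
\begin{enumerate}[label=(\roman*)]
\item Let $Q$ be a probability measure and $s\in(0,1]$. There is a set of at most $(A/s)^V$ Markov kernels such that each $K_\theta$ satisfies $\int\TV(K_\theta(x,\cdot),K'(x,\cdot))Q(dx)\le s$ for some $K'$ in the set.
\item If $\gamma>0$, $\|w\|\le1$ and $Z=Pe^{w\cdot\phi}<\infty$, then
\[
\E\sup_{\theta\in\Theta}\exp\Big\{nP_nK_\theta\log\big(1+\gamma e^{w\cdot\phi(y)-W_\theta}\big)\Big\}\le(1+\gamma Z)^n(An/V)^V .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Type (a).} Simulate the Gibbs rule by maximizing $\log c_S(y)+\theta\cdot\phi(y)+G_y$ over the menu, with independent standard Gumbel variables $G_y$. Simulate the Metropolis rule with one uniform variable. Given the state, the menu and these variables, the outcome of update $j$ is determined by $q^2$ affine inequalities in $\theta$, some possibly trivial. Their linear parts lie in a fixed subspace of dimension at most $d_j$.

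The probability that two parameters give different outcomes is at most $q^2$ times the probability that they disagree on a uniformly chosen inequality. So, for any initial law, update $j$ has an $(s/M)$-net of size at most $(A/s)^{d_j}$ in the distance of (i).

Choose $\vartheta_1$ from the net for update $1$ under $Q$. Then choose $\vartheta_2$ from the net for update $2$ under $Qk^{[1]}_{\vartheta_1}$, and so on. There are at most $(A/s)^V$ such sequences. Part (i) follows from
\begin{equation}\label{tele}
K_\theta-k^{[1]}_{\vartheta_1}\cdots k^{[M]}_{\vartheta_M}
=\sum_{j=1}^Mk^{[1]}_{\vartheta_1}\cdots k^{[j-1]}_{\vartheta_{j-1}}\big(k^{[j]}_\theta-k^{[j]}_{\vartheta_j}\big)k^{[j+1]}_\theta\cdots k^{[M]}_\theta .
\end{equation}

For (ii), let $N\le n$. For $F\ge0$ on $\mathcal X^N$ define
\[
T_jF(x)=\sup_\theta\int F(y)\prod_{i=1}^Ne^{-W_\theta(x_i,y_i)}k^{[j]}_\theta(x_i,dy_i).
\]
We claim that
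\begin{equation}\label{onestep}
P^{\otimes N}T_jF\le\Gamma_j\,P^{\otimes N}F,\qquad\Gamma_j=(enq^2/d_j)^{d_j}.
\end{equation}
Move the supremum inside the integral over the $N$ menus, which can only increase the left side, and condition on the menus. Let $\pi$ be the product of the laws $\pi_{\theta^*}(\cdot|S_i)$, and let $B_\theta(x,y)$ be the product of the transition matrices within the menus. Both rules satisfy detailed balance for $\pi_\theta(\cdot|S)\propto\pi_{\theta^*}(\cdot|S)e^{v\cdot\phi}$. Hence
\[
\pi(x)\,e^{-\sum_iW_\theta(x_i,y_i)}B_\theta(x,y)=\pi(y)B_\theta(y,x).
\]
The conditional expectation to be bounded is therefore
\[
\sum_x\sup_\theta\sum_yF(y)\pi(y)B_\theta(y,x)\le\sum_y\pi(y)F(y)\sum_x\sup_\theta B_\theta(y,x).
\]
Simulate the $N$ moves from $y$ as above. Then $\sup_\theta B_\theta(y,x)$ is at most the probability that some $\theta$ produces the outcome $x$. The inner sum is thus at most the expected number of distinct outcomes as $\theta$ varies. This number is at most $\Gamma_j$ by Sauer's lemma. Averaging over the menus proves (\ref{onestep}).

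Now take $F(y)=\prod_ie^{w\cdot\phi(y_i)}$. Since $W_\theta$ is additive along a path,
\[
\E\sup_\theta\prod_{i=1}^NK_\theta[e^{w\cdot\phi(y)-W_\theta}](X_i)\le P^{\otimes N}T_1\cdots T_MF\le Z^N\prod_j\Gamma_j\le Z^N(An/V)^V .
\]
The last step uses $\sum_jd_j\log d_j\ge V\log(V/M)$. By Jensen's inequality, the exponential in (ii) is at most $\prod_{i\le n}\big(1+\gamma K_\theta[e^{w\cdot\phi(y)-W_\theta}](X_i)\big)$. Expand this product over subsets of indices and apply the last display to each term.

\emph{Type (b).} The set $\Theta$ has an $s$-net of size at most $(1+2R/s)^d$, and $K_\theta$ is $m\zeta$-Lipschitz in total variation. This gives (i).

Let $\ell_\theta=K_\theta\log(1+\gamma e^{w\cdot\phi(y)-W_\theta})$. By Jensen's inequality and (\ref{jar}), $Pe^{\ell_\theta}\le1+\gamma Z$. The integrand is $D$-Lipschitz in $\theta$, and its oscillation in $y$ is at most $(1+R)D$. So $\ell_\theta(x)$ is Lipschitz in $\theta$ with constant $L_0=(1+D)(1+R)(1+m\zeta)$. Summing over a net of radius $d/(nL_0)$ bounds the expectation in (ii) by
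\[
e^d(1+2RnL_0/d)^d(1+\gamma Z)^n\le(An/d)^d(1+\gamma Z)^n.\qedhere
\]
\end{proof}

Let $\psi_0(z)=\max\{1-e^{-z/2},-1\}$ and $\psi_1(z)=\max\{-1,\min\{z,1\}\}$. For $i=0,1$, let $\mathcal F_i$ consist of all differences of two functions of the form
\begin{equation}\label{class}
K_\theta\,\psi_i(a\cdot\phi(y)+b\cdot\phi(x)),\qquad\theta\in\Theta,\quad a,b\in\R^d .
\end{equation}
Since $\psi_i(0)=0$, the class $\mathcal F_i$ contains the functions (\ref{class}) themselves. Whenever (A5) is assumed we center $\phi$ so that $P\phi=0$, which does not change the algorithm.

\begin{lemma}\label{data}
Assume (A1). With probability at least $1-\delta$,
\begin{align}
P_nK_\theta\log\frac{1+e^{-W_\theta}}2&\le2\eps&&\text{for all }\theta\in\Theta,\label{c1}\\
|P_nf-Pf|&\le C\big(\sqrt{\eps Pf^2}+\eps\big)&&\text{for all }f\in\mathcal F_0\cup\mathcal F_1,\label{c2}
\end{align}
and, if (A5) holds, also
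\begin{equation}\label{c3}
P_nK_\theta\big(|u\cdot\phi(y)|-8\sigma L\big)_+\le64\sigma\eps\qquad\text{for all }\|u\|=1,\ \|v\|\le1/(4\sigma).
\end{equation}
\end{lemma}
The proof is in the Appendix. Constraint (\ref{c2}) handles bounded functions. Constraints (\ref{c1}) and (\ref{c3}) handle the unbounded parts without using an envelope for $\phi$, which would cost a power of $d$.

\section{Drift of CD Gradient under $\Px$}
Fix a sample satisfying the constraints of Lemma \ref{data}, and write $\bar g(\theta)=\Ex[\gc(\theta)]=P_nf_\theta$. The first lemma shows that $\bar g$ points towards $\theta^*$ wherever $\cE$ exceeds a multiple of $\eps$.

\begin{lemma}\label{drift}
Assume (A1) and (A2). There is a universal $C_0\ge1$ such that
\[
(\theta^*-\theta)\cdot\bar g(\theta)\ge\tfrac12\cE(\theta)-C_0\eps\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}
\begin{proof}
The left side equals $P_nK_\theta W_\theta$. For real $z$ we have $\log\frac{1+e^z}2\ge\max\{z/2,-\log2\}\ge\psi_0(z)$. Hence
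\[
z=\log\frac{1+e^z}2-\log\frac{1+e^{-z}}2\ge\psi_0(z)-\log\frac{1+e^{-z}}2 .
\]
Let $f=K_\theta\psi_0(W_\theta)$. By (\ref{c1}), $P_nK_\theta W_\theta\ge P_nf-2\eps$. By (\ref{hell}), $Pf\ge\cE(\theta)$ and $Pf^2\le2\cE(\theta)$. So (\ref{c2}) gives
\[
P_nf\ge\cE(\theta)-C\sqrt{\eps\cE(\theta)}-C\eps\ge\tfrac12\cE(\theta)-C\eps.\qedhere
\]
\end{proof}

The second lemma shows that $\bar g$ is nearly affine close to $\theta^*$.

\begin{lemma}\label{linear}
Assume (A1)--(A5). Then $u^THu\ge2\kappa\|u\|^2$ for all $u$, and
\[
\|\bar g(\theta)-\xi_n+Hv\|\le CL\,(\sigma^3\|v\|^2+\sigma\eps)\qquad\text{for }\|v\|\le1/(4\sigma).
\]
\end{lemma}
The idea is to expand the invariance relation $\int f_\theta p_\theta=0$ in the density and not in the kernel. No derivative of $K_\theta$ is then needed, which matters because the Metropolis rule is not differentiable. The proof is in the Appendix.

\section{Super-martingales and Limiting Behaviors of $\theta_t$ under $\Px$}
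By (A2), $G^2:=\sup_\theta\Ex\|\gc(\theta)\|^2$ is finite. For $\vartheta\in\Theta$ and $\rho\ge0$ let $U(\theta)=(\|\theta-\vartheta\|-\rho)_+^2$. This is the squared distance to a ball, so its gradient is $2$-Lipschitz. Projection onto $\Theta$ does not increase $U$. Therefore
\begin{equation}\label{lyap}
U(\theta_{t+1})\le U(\theta_t)+\eta_t\nabla U(\theta_t)\cdot\gc(\theta_t)+\eta_t^2\|\gc(\theta_t)\|^2 .
\end{equation}
We use the Robbins--Siegmund theorem \cite{rs}. It states that if nonnegative adapted sequences satisfy $\E[U_{t+1}\mid\text{past}]\le U_t-\omega_t+\beta_t$, then $U_t$ converges and $\sum\omega_t<\infty$ almost surely on $\{\sum\beta_t<\infty\}$.

\begin{lemma}\label{limit}
Assume (A2) and (A3), and let $\vartheta\in\Theta$. The following hold $\Px$-almost surely.
\begin{enumerate}[label=(\roman*)]
\item If $(\vartheta-\theta)\cdot\bar g(\theta)\ge\ell(\theta)-b$ on $\Theta$, where $\ell\ge0$ and $b\ge0$, then
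\[
\limsup_{t\to\infty}\sum_{s\le t}\eta_s\ell(\theta_s)\Big/\sum_{s\le t}\eta_s\le b.
\]
\item Let $a,\rho>0$ and let $N\subseteq\Theta$ be closed. Suppose $(\vartheta-\theta)\cdot\bar g(\theta)\ge a$ for all $\theta\in N$ with $\|\theta-\vartheta\|\ge\rho$. Then $\limsup_t\|\theta_t-\vartheta\|\le\rho$ on the event that $\theta_t\in N$ for all large $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $h_t=\|\theta_t-\vartheta\|$ and $S_t=\sum_{s\le t}\eta_s$.

(i) Let $Y_t=\eta_t(\theta_t-\vartheta)\cdot(\gc(\theta_t)-\bar g(\theta_t))$. These are square-integrable martingale differences. Summing (\ref{lyap}) with $\rho=0$ gives
\begin{equation}\label{sum}
h_{t+1}^2+2\sum_{s\le t}\eta_s\ell(\theta_s)\le h_0^2+2bS_t+2\sum_{s\le t}Y_s+\sum_{s\le t}\eta_s^2\|\gc(\theta_s)\|^2 .
\end{equation}
Taking expectations shows $\Ex h_t^2=O(S_t)$. Hence
\[
\sum_t\Ex Y_t^2/S_t^2\le G^2\sum_t\eta_t^2\,\Ex h_t^2/S_t^2<\infty .
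\]
Martingale convergence and Kronecker's lemma give $\sum_{s\le t}Y_s/S_t\to0$. The last sum in (\ref{sum}) has bounded expectation, so it stays bounded almost surely. Now divide (\ref{sum}) by $2S_t$.

(ii) Let $w_t=(1-\rho/h_t)_+$, so that $\nabla U(\theta_t)=2w_t(\theta_t-\vartheta)$. By (\ref{lyap}),
\[
\Ex[U(\theta_{t+1})\mid\theta_0,\dots,\theta_t]\le U(\theta_t)-2a\eta_tw_t+\beta_t,
\]
where $\beta_t=\eta_t^2G^2+2\eta_t(a+Gh_t)\mathbb I(\theta_t\notin N)$. On the stated event $\sum\beta_t<\infty$, so $U(\theta_t)$ converges and $\sum\eta_tw_t<\infty$. A positive limit would keep $w_t$ away from zero for large $t$, contradicting $\sum\eta_t=\infty$.
\end{proof}

Suppose that updates are skipped near $\partial\Theta$ as in \cite{jww}, with no projection. Then (\ref{lyap}) holds with $\eta_t$ multiplied by a predictable indicator, and $\Theta$ need not be convex. Part (ii), and with it Theorem \ref{thm2}, holds on the event that finitely many updates are skipped. In Lemma \ref{check}(i) one then takes $\lambda$ over the convex hull of $\Theta$.

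\section{Convergence of CD to True Parameter}
\begin{proof}[Proof of Theorem \ref{thm1}]
Take a sample as in Lemma \ref{data}. By Lemma \ref{drift}, Lemma \ref{limit}(i) applies with $\vartheta=\theta^*$, $\ell=\cE/2$ and $b=C_0\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Take a sample as in Lemma \ref{data}. We apply Lemma \ref{limit}(ii) twice, with different centers.

Let $\rho=2\sqrt{C_0\eps/\kappa}$. For small $c_0$ we have $2\rho\le1/(4\sigma)$. By Lemma \ref{drift} and (A4),
\begin{equation}\label{inward}
-v\cdot\bar g(\theta)\ge C_0\eps>0\qquad\text{whenever }\|v\|\ge\rho .
\end{equation}
Lemma \ref{limit}(ii) with $N=\Theta$ gives $\limsup_t\|\theta_t-\theta^*\|\le\rho$. So the iterates eventually stay in the ball $N=\{\|v\|\le2\rho\}$.

By Lemma \ref{linear}, $H$ is invertible and $\|H^{-1}\|\le1/(2\kappa)$. Put $z=H^{-1}\xi_n$. The same lemma gives, for a universal $C_1$,
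\[
\|\bar g(\theta)-H(z-v)\|\le\Delta:=C_1\sigma^3\eps L/\kappa\qquad\text{on }N .
\]
For small $c_0$ we have $\Delta\le\kappa\rho$.

Suppose $\|z\|\ge2\rho$. At $v=\rho z/\|z\|$ we would then have
\[
v\cdot\bar g(\theta)\ge(\|z\|/\rho-1)\,v^THv-\Delta\rho\ge\kappa\rho^2,
\]
contradicting (\ref{inward}). Hence $\vartheta=\theta^*+z$ lies in $N\subseteq\Theta$. For $\theta\in N$ with $\|\theta-\vartheta\|\ge\Delta/\kappa$,
\[
(\vartheta-\theta)\cdot\bar g(\theta)\ge2\kappa\|\theta-\vartheta\|^2-\Delta\|\theta-\vartheta\|\ge\Delta^2/\kappa .
\]
Lemma \ref{limit}(ii) now gives (\ref{main}). The claim for $\bar\theta_t$ follows from convexity of the norm and $\sum\eta_t=\infty$.

It remains to prove (\ref{cov}). Invariance gives $Pf_*=0$, and (A5) gives $\cI\preceq2\sigma^2I$. The matrix $\cI$ is invertible because $H$ is. For $u\ne0$ let $a=u\cdot\phi$ and $b=u\cdot f_*=a-K_*a$. Put $s=\alpha(\theta^*)^{2m}$. The inequality $P(a-b)^2\le sPa^2$ reads
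\begin{equation}\label{angle}
(1-s)Pa^2+Pb^2\le2P(ab)=2u^THu .
\end{equation}
Thus $P[f_*f_*^T]\preceq H+H^T$, and so $\Sigma\preceq H^{-1}+H^{-T}\preceq\kappa^{-1}I$.

The projection of $b$ onto the span of the coordinates of $\phi$ has squared norm $u^TH\cI^{-1}H^Tu$. This is at most $Pb^2$. It is at least $(P(ab))^2/Pa^2$, which is at least $(1-s)Pb^2$ by (\ref{angle}) and the arithmetic-geometric mean inequality. Multiplying the resulting matrix inequalities by $H^{-1}$ and $H^{-T}$ gives $(1-s)\Sigma\preceq\cI^{-1}\preceq\Sigma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $e_n\ge d/n$, either hypothesis implies $e_n\log^2(e+1/e_n)\to0$. For each fixed $\delta$ we have $e_n\le\eps\le(1+\log(1/\delta))e_n$. So Theorem \ref{thm2} applies for large $n$, and the remainder in (\ref{main}) is $O_P(b_n)$.

Part (i) follows from $\E\|H^{-1}\xi_n\|^2\le d/(\kappa n)$. The centered variables $u_n^TH^{-1}f_*(X_i)$ have variance at least $1/(2\sigma^2)$ and third absolute moment at most $C\sigma^3/\kappa^3$. Lyapunov's theorem gives (ii). Finally, $V=O(d)$ and $A=O(1)$ give $b_n=O((d/n)\log^2(en/d))$.
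\end{proof}

\section{Example: CD for Large Fully-visible Boltzmann Machines}
Let $x\in\{\pm1\}^p$, $\phi(x)=(x_jx_k)_{j<k}$ and $d=p(p-1)/2$. Write $\theta\cdot\phi(x)=\frac12x^TJ(\theta)x$, where $J(\theta)$ is symmetric with zero diagonal. Assumption (A2) is automatic.

\paragraph{One sweep at any temperature.} Take $\Theta=\R^d$ and one systematic Gibbs sweep. This sampler has type (a) with $M=p$, $q=2$ and $d_j=p-1$, so $V=2d$ and $A=120p$. Theorem \ref{thm1} gives the bound $C[d\log(pn)+\log(1/\delta)]/n$ for every $\theta^*$. No nonzero $u\cdot\phi$ is unchanged by all spin flips, so $\nu>0$. Hence, for fixed $p$ and $\theta^*$, unprojected CD is $\sqrt n$-consistent and asymptotically normal from every starting point.

\paragraph{Constants free of the dimension.} Take $\Theta=\{\|J(\theta)\|_{\rm op}\le1/4\}$ with $\|J(\theta^*)\|_{\rm op}\le1/8$, and use $m=p$ random-scan Gibbs steps. This sampler has type (b), with $V=d$ and $A$ polynomial in $p$. We show that $\kappa$ and $\sigma$ are universal.

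Theorem 1 of \cite{ekz} states that an Ising law with interaction matrix $0\preceq J'\prec I$ satisfies
\[
(1-\|J'\|_{\rm op})\Var f\le\sum_j\E\,\Var(f\mid x_{-j}).
\]
Apply it to $J'=J(\theta)+I/4$, which defines the same law and has norm at most $1/2$. The random-scan operator is positive semidefinite, so $\alpha(\theta)\le1-1/(2p)$ and $\alpha(\theta)^m\le e^{-1/2}$. Since $\E x=0$, linear $f$ give $\E xx^T\preceq2I$. Then
\[
\Var(u\cdot\phi)\le2\E\|J(u)x\|^2\le8\|u\|^2 .
\]

For a lower bound we use the Hubbard--Stratonovich transform. Draw $y\sim N(J'x,J')$. Given $y$, the spins are independent with variances $\cosh^{-2}y_j\ge e^{-y_j^2}$. Also $\E y_j^2\le3/4$. Keeping only the second-order terms of the conditional variance and using Jensen's inequality,
\[
\Var(u\cdot\phi)\ge\sum_{j<k}u_{jk}^2\,\E e^{-y_j^2-y_k^2}\ge e^{-3/2}\|u\|^2 .
\]
Lemma \ref{check}(i) now gives a universal $\kappa$.

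The ball of radius $1/12$ about $\theta^*$ lies in $\Theta$, and $\nabla^2\Lambda\preceq8I$ there. So $Pe^{w\cdot(\phi-P\phi)}\le e^{1/36}$ for $\|w\|\le1/12$, and the moment condition in (A5) holds with $\sigma=24$. Two spin laws with fields $a$ and $b$ have Kullback--Leibler divergence at most $(a-b)^2/2$. The chain rule along the stationary path and Pinsker's inequality give
\[
P\tau_\theta^2\le\tfrac14P\|J(v)x\|^2\le\|v\|^2 .
\]
Thus (A5) holds with $\sigma=24$.

By Corollary \ref{cor}, the error is $O_P(\sqrt{d/n})$ when $d\log^3p=o(n)$, and normality holds when $d^2\log^4n=o(n)$. By (\ref{cov}), $\Sigma\preceq1.6\,\cI^{-1}$.

For comparison, $\Theta$ contains points with $\|v\|^2$ of order $p$, so $\log L_\chi$ is at least of order $p$. The test function $x_1$ shows $\alpha\ge1-1/p$. Condition (\ref{long}) would therefore require at least order $p^2$ transitions, where we use $p$.

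\paragraph{One transition and $d=o(n)$.} Take $\Theta=\R^d$ and $\|\theta^*\|\le1/24$. Let CD-1 propose a uniform $y$ and apply the Gibbs rule to $\{x,y\}$. Then $V=d$ and $A=120$. The moment bound above and Lemma \ref{check}(iii) give a universal $\sigma$.

Let $\E_0$ denote expectation over independent uniform $x,y$. For a unit vector $u$ put $Z=u\cdot(\phi(y)-\phi(x))$ and $F=2^{-p}(1/p_{\theta^*}(x)+1/p_{\theta^*}(y))$. By the Cauchy--Schwarz inequality,
\[
PK_*\min\{1,Z^2\}=\E_0\frac{\min\{1,Z^2\}}F\ge\frac{(\E_0Z^2)^2}{\E_0[F(Z^2+Z^4)]}.
\]
Here $\E_0Z^2=2$. The moment bound at $\theta=0$ bounds $\E_0F^2$ and $\E_0Z^8$ by universal constants. So $\nu$ is bounded below, and unprojected CD-1 has error $O_P(\sqrt{d/n})$ whenever $d=o(n)$.

{\small
\begin{thebibliography}{99}
\bibitem{hinton} G.~E. Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation} 14, 2002.
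\bibitem{hyv} A. Hyv\"arinen. Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. \emph{Neural Computation} 18, 2006.
\bibitem{st} I. Sutskever and T. Tieleman. On the convergence properties of contrastive divergence. \emph{AISTATS}, 2010.
\bibitem{yuille} A. Yuille. The convergence of contrastive divergences. \emph{NIPS} 17, 2005.
\bibitem{jww} B. Jiang, T.-Y. Wu and W.~H. Wong. Convergence of contrastive divergence with annealed learning rate in exponential family. arXiv:1605.06220, 2016.
\bibitem{jwjw} B. Jiang, T.-Y. Wu, Y. Jin and W.~H. Wong. Convergence of contrastive divergence algorithm in exponential family. \emph{Ann. Statist.} 46, 2018.
\bibitem{ghg} P. Glaser, K.~H. Huang and A. Gretton. Near-optimality of contrastive divergence algorithms. \emph{NeurIPS}, 2024. arXiv:2510.13438.
\bibitem{portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 1988.
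\bibitem{jar} C. Jarzynski. Nonequilibrium equality for free energy differences. \emph{Phys. Rev. Lett.} 78, 1997.
\bibitem{ym} O. Yair and T. Michaeli. Contrastive divergence learning is a time reversal adversarial game. \emph{ICLR}, 2021.
\bibitem{cpz} H. Chardon, R. Pathak and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507, 2026.
\bibitem{bm} L. Birg\'e and P. Massart. Rates of convergence for minimum contrast estimators. \emph{Probab. Theory Related Fields} 97, 1993.
\bibitem{ws} W.~H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 1995.
\bibitem{haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A} 69, 1995.
\bibitem{rs} H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
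\bibitem{ekz} R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields} 182, 2022.
\bibitem{cck} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 2014.
\bibitem{bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334, 2002.
\end{thebibliography}}

\section{Appendix}
\subsection*{Proof of Lemma \ref{check}}
\begin{proof}
(i) Strong convexity gives
\[
a_\theta=\exp\Big\{\Lambda\big(\tfrac{\theta+\theta^*}2\big)-\tfrac12\Lambda(\theta)-\tfrac12\Lambda(\theta^*)\Big\}\le e^{-\lambda\|v\|^2/8}.
\]
Use (\ref{gap}) and the concavity of $s\mapsto1-e^{-\lambda s/4}$.

(ii) Each update is a self-adjoint operator $0\preceq T_j\preceq I$ on $L^2(p_\theta)$. Put $g_M=\sqrt{r_\theta}$, $g_{j-1}=T_jg_j$ and $s_j=\|g_j\|^2-\|g_{j-1}\|^2$. Then
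\[
s_j\ge\|(I-T_j)^{1/2}g_j\|^2\ge\|g_j-g_{j-1}\|^2,\qquad\sum_js_j=1-\|K_\theta g_M\|^2\le2\cE(\theta).
\]
Let $\cE_j=\|(I-T_j)^{1/2}g_M\|^2$. The triangle inequality gives $\cE_j^{1/2}\le\sum_{i\ge j}s_i^{1/2}$, so $\cE_j\le2M\cE(\theta)$.

Fix the state and the menu. Under either rule, $W=W_\theta$ is stochastically larger when the move uses $\theta$ than when it uses $\theta^*$. Under $Pk^{[j]}_{\theta^*}$ the law of $W$ is symmetric, by reversibility. Applying (\ref{hell}) to update $j$,
\[
\cE_j\ge\tfrac12Pk^{[j]}_\theta(1-e^{-W_+/2})^2\ge\tfrac14Pk^{[j]}_{\theta^*}(1-e^{-|W|/2})^2\ge\tfrac1{28}Pk^{[j]}_{\theta^*}\min\{1,W^2\}.
\]
Finally use $\min\{1,ab\}\ge\min\{1,a\}\min\{1,b\}$ for $a,b\ge0$, and maximize over $j$.

(iii) Fix the state and the menu. The total variation between the moves under $\theta$ and $\theta^*$ is at most the mean of $|e^W-1|$ under the $\theta^*$-move. For the Metropolis rule this follows from
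\[
|\min\{1,se^W\}-\min\{1,s\}|\le\min\{1,s\}\,|e^W-1| .
\]
For the Gibbs rule the likelihood ratio is $e^W/\E e^W$, and $\E|e^W/\E e^W-1|\le2\E|e^W-1|$.

Under $Pk^{[j]}_{\theta^*}$ both states have law $p_{\theta^*}$, so $Pk^{[j]}_{\theta^*}e^{|W|/(2\sigma_0\|v\|)}\le2$. Hence $Pk^{[j]}_{\theta^*}(e^W-1)^2\le C\sigma_0^2\|v\|^2$ for $\|v\|\le1/(8\sigma_0)$. Apply (\ref{tele}) with every $\vartheta_j=\theta^*$. The kernels $k^{[j]}_{\theta^*}$ are contractions of $L^2(P)$, so $(P\tau_\theta^2)^{1/2}\le CM\sigma_0\|v\|$. For larger $\|v\|$ this bound follows from $\tau_\theta\le1$.
\end{proof}

\subsection*{Proof of Lemma \ref{data}}
\begin{proof}
Note that $n\eps\ge d\log30$. We exclude four events, each of probability at most $\delta/4$.

\emph{Constraint (\ref{c1}).} Apply Markov's inequality to Lemma \ref{complex}(ii) with $w=0$ and $\gamma=1$.

\emph{Constraint (\ref{c2}).} Fix $Q$ and $s\le1$. Replacing $K_\theta$ by a kernel $K'$ from Lemma \ref{complex}(i) changes (\ref{class}) by at most $2s$ in $L^1(Q)$. The function $(1+\psi_i)/2$ is a distribution function, so it is an average of threshold indicators. For each $K'$, Haussler's bound therefore supplies $(30/s)^{2d}$ pairs $(a,b)$ that approximate all others within a further $2s$.

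So the functions (\ref{class}) have an $L^1(Q)$ cover of radius $4s$ and size $(A/s)^{3V}$. It follows that $\mathcal F_i$, which is bounded by $2$, has $L^2(Q)$ covering numbers at most $(6A/s)^{12V}$ at each radius $s\le4$.

We use the maximal inequality \cite[Corollary 5.1]{cck} together with Talagrand's inequality \cite{bousquet}, in the following form. Let a class be bounded by $2$ and have $L^2(Q)$ covering numbers at most $(A'/s)^{V'}$ for all $Q$ and $s\le4$, where $A'\ge20$ and $V'\ge1$. For $0<s\le4$ and $z>0$, with probability at least $1-e^{-z}$,
\[
\sup_{f:\,Pf^2\le s^2}|P_nf-Pf|\le C(s\sqrt\omega+\omega),\qquad\omega=\frac{V'\log(A'/s)+z}n .
\]
Apply this to both classes at $s_j=2^j\sqrt{V/n}$ for $0\le j\le J$, where $J$ is the first index with $s_J\ge2$. Take $z=\log(8(J+1)/\delta)$. Then $\omega\le C\eps$ for every $j$. Each $f$ satisfies $Pf^2\le s_j^2$ for some $j$ with $s_j\le2\sqrt{Pf^2}+\sqrt\eps$. This proves (\ref{c2}).

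\emph{Constraint (\ref{c3}).} Let $\mathcal N$ be a $1/2$-net of the unit sphere with at most $5^d$ points. Its convex hull contains the ball of radius $1/2$. Apply Lemma \ref{complex}(ii) to each $w\in\mathcal N/\sigma$, with $\gamma=e^{-L}\le\eps$ and $Z\le2$. Since $(z-L)_+\le\log(1+\gamma e^z)$, Markov's inequality and a union bound give the first of the inequalities
\[
\sup_\theta P_nK_\theta\big(w\cdot\phi(y)-W_\theta-L\big)_+\le4\eps,\qquad P_n(w\cdot\phi-L)_+\le4\eps .
\]
The second follows in the same way from $Pe^{(w\cdot\phi-L)_+}\le1+2\eps$. Each holds on all of $\mathcal N/\sigma$ outside an event of probability $\delta/4$. Both left sides are convex in $w$, so the bounds extend to all $\|w\|\le1/(2\sigma)$.

For $\|v\|\le1/(4\sigma)$ and a unit vector $u$, take $w=v+u/(4\sigma)$. Then
\[
\frac{u\cdot\phi(y)}{4\sigma}-2L=\big[w\cdot\phi(y)-W_\theta-L\big]+\big[-v\cdot\phi(x)-L\big].
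\]
Taking positive parts gives $P_nK_\theta(u\cdot\phi(y)-8\sigma L)_+\le32\sigma\eps$. Add the same bound for $-u$.
\end{proof}

\subsection*{Proof of Lemma \ref{linear}}
\begin{proof}
Let $\|v\|\le1/(4\sigma)$, fix a unit vector $u$, and put $a=u\cdot\phi$. Write $\|\cdot\|_2$ for the norm of $L^2(P)$.

We first bound the tails after the transitions. By (A5) and Jensen's inequality, $1\le Pe^{\pm v\cdot\phi}\le\sqrt2$. Hence $Pr_\theta\le2$ and $p_\theta\le e^{v\cdot\phi}p_{\theta^*}$. Since $K_\theta$ is a contraction of $L^2(p_\theta)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{tail}
PK_\theta e^{|a(y)|/(4\sigma)}\le(Pr_\theta)^{1/2}\big(Pe^{|a|/(2\sigma)+v\cdot\phi}\big)^{1/2}\le2 .
\end{equation}
In particular $\|u\cdot f_\theta\|_2\le C\sigma$.

Let $B=8\sigma L$ and split $a=a_1+a_2$, where $a_1=B\psi_1(a/B)$ and $|a_2|=(|a|-B)_+$. Then
\[
u\cdot(f_*-f_\theta)=(K_\theta-K_*)a_1+(K_\theta-K_*)a_2 .
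\]
The first term is $B$ times a member of $\mathcal F_1$, and its absolute value is at most $2B\tau_\theta$. For the second, (\ref{tail}) and $z_+^2\le2e^z$ give $\|K_\theta|a_2|\|_2\le8\sigma e^{-L}$, and likewise for $K_*$. Therefore
\begin{equation}\label{l2}
\|u\cdot(f_\theta-f_*)\|_2\le16\sigma^2L\|v\|+16\sigma e^{-L}.
\end{equation}
Applying (\ref{c2}) to the first term and (\ref{c3}) to the second,
\begin{equation}\label{emp}
|(P_n-P)\,u\cdot(f_\theta-f_*)|\le C\sigma L(\sigma\|v\|\sqrt\eps+\eps)\le CL(\sigma^3\|v\|^2+\sigma\eps).
\end{equation}

Invariance of $p_\theta$ gives $P[e^{v\cdot\phi}f_\theta]=0$. This can be written as
\[
Pf_\theta+Hv=-P[(v\cdot\phi)(f_\theta-f_*)]-P[(e^{v\cdot\phi}-1-v\cdot\phi)f_\theta].
\]
By (A5), $\|v\cdot\phi\|_2\le C\sigma\|v\|$ and $\|e^{v\cdot\phi}-1-v\cdot\phi\|_2\le C\sigma^2\|v\|^2$. With (\ref{l2}) we obtain
\begin{equation}\label{pop}
\|Pf_\theta+Hv\|\le C\big(L\sigma^3\|v\|^2+\sigma^2\|v\|e^{-L}\big).
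\end{equation}
Since $Pf_*=0$, we have $\bar g(\theta)-\xi_n=(P_n-P)(f_\theta-f_*)+Pf_\theta$. The expansion follows from (\ref{emp}), (\ref{pop}) and $e^{-L}\le\eps$.

Finally, $z\ge2(1-e^{-z/2})$, (\ref{hell}) and (A4) give
\[
-v\cdot Pf_\theta=PK_\theta W_\theta\ge2\cE(\theta)\ge2\kappa\|v\|^2 .
\]
The proof of (\ref{pop}) did not use the data, and it is valid with any number $L\ge1$. Put $v=su$ and divide by $s^2$. Letting $s\to0$ and then $L\to\infty$ gives $u^THu\ge2\kappa$.
\end{proof}

\end{document}
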